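# ON THE COST OF AUTOMATIC BOUNDARY CORRECTIONS

Claude

*Autonomous unpublished manuscript*

> A local polynomial fit corrects boundary bias even when the same weight function and bandwidth are used at every point. The known optimality results at an endpoint, however, choose both afresh there. We determine what is lost by not doing so. The weights are nonnegative and symmetric, the derivative order $\nu$ is fixed, and the degree $p$ has $p-\nu$ odd. First the sample size and then $p$ tend to infinity. The best efficiency attainable simultaneously in the interior and at the endpoint then converges to
> $$\{4\pi^3/\Gamma(1/4)^4\}^{2\nu+1}=(0.7177\ldots)^{2\nu+1}.$$
> Exceeding this value at the endpoint by a fixed amount makes the interior efficiency exponentially small in $p$. An explicit weight function, the same for all $\nu$, attains the bound with interior efficiency tending to one. Among weights whose interior and endpoint efficiencies are at least $e^{-o(p)}$, it is also asymptotically best at every fixed position in the boundary region.

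*AMS subject classifications.* Primary 62G08; secondary 62G07, 41A44.

*Key words and phrases.* Boundary correction, Christoffel function, local polynomial fit, optimal weight function, relative efficiency.

**1. Introduction.** Kernel smoothers are biased near the ends of the design interval unless they are modified there. Local polynomial fitting needs no modification: one weight function with one bandwidth gives the same order of bias everywhere. See Fan and Gijbels (1992), Hastie and Loader (1993) and Ruppert and Wand (1994). We call a fit *automatic* when it is used in this way.

Cheng, Fan and Marron (1997) asked whether this convenience costs any efficiency. They showed that the triangular weight is best at an endpoint for every degree and derivative, and that the resulting estimator is linear minimax in a weak sense. In the interior the Epanechnikov weight is best [Fan, Gasser, Gijbels, Brockmann and Engel (1997)]. Gao (2018) and Armstrong and Kolesár (2020) give endpoint results over Hölder classes of low order. Each of these results treats one point at a time, and together they do not describe an automatic fit. For a local linear fit, the best endpoint weight has a different shape from the best interior weight, and twice its bandwidth.

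Sidorenko and Riedel (1993) noted that the best interior weight need not be best near the boundary. They derived optimal weights that change with the point of estimation. Imai and Okamoto (2023) found that weights of unbounded support improve a different estimator, based on the empirical distribution function, at an endpoint. We know of no earlier bound, valid over all symmetric weights, on how well a single weight can do in both places.

This paper finds the sharp bound in the limit of high degree $p$, for a fixed derivative order $\nu$ with $p-\nu$ odd. The weight may depend on $p$ and $\nu$ in any manner. It must be nonnegative and symmetric, but it need not be unimodal, continuous or compactly supported.

For the curve itself, the answer is as follows. Suppose the interior efficiency does not decay exponentially in $p$. Then the endpoint efficiency is asymptotically at most $4\pi^3/\Gamma(1/4)^4\approx72\%$. For the usual compactly supported weights it is asymptotically at most 50%. The value 72% is attained, at no asymptotic cost in the interior, by attaching a particular thin tail to the uniform weight. The same weight solves the problem for every fixed derivative and at every fixed position between the endpoint and the interior.

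The main step is to show that a small interior bias forces the *boundary* equivalent kernel to be small wherever a certain symmetric polynomial is large. An extremal property of the arcsine law turns this into a bound on the variance. Some of the tools are classical. Sign changes of equivalent kernels are used by Sidorenko and Riedel (1993), among others. Weights that vary exponentially with the degree are the subject of Saff and Totik (1997). Passing from rescaled polynomials to entire functions of exponential type follows Lubinsky (2008). Related extremal properties of the arcsine law appear in Baernstein, Laugesen and Pritsker (2011).

Section 2 sets out the mean squared errors. Section 3 gives the lower bound and the weight that attains it, and Section 4 translates these into efficiencies. Section 5 has concluding remarks. The proofs are in Section 6 and the Appendix.

**2. Mean squared errors in the boundary region.** Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with regression function $f$, conditional variance $\sigma^2$ and design density $g_X$ on $[0,1]$. We estimate $f^{(\nu)}$ by a local polynomial of degree $p$. Throughout, $p-\nu$ is positive and odd, and
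$$m=p+1,\qquad [q]_\nu=q^{(\nu)}(0)/\nu!.$$
Let $\mathcal W_p$ be the set of bounded, measurable, even functions $K\ge0$ with $0<\int t^{2m}K(t)\,dt<\infty$.

Consider the point $x=ch$, where $h$ is the bandwidth. The endpoint is $c=0$, and $c=\infty$ stands for the interior. Put $I_c=[-c,\infty)$, with $I_\infty=\mathbb R$, and
$$S_c=\Big(\int_{I_c}t^{i+j}K(t)\,dt\Big)_{0\le i,j\le p},\qquad P_c(t)=\sum_{j=0}^p(S_c^{-1})_{\nu j}\,t^j.$$
The equivalent kernel $k_c=P_cK1_{I_c}$ satisfies
$$\int k_c\,q=[q]_\nu\qquad\text{for all polynomials } q \text{ of degree at most } p.\tag{1}$$
Write $V_c=\int k_c^2$ and $B_c=\int t^mk_c(t)\,dt$.

The class $\mathcal W_p$ is closed under changes of scale, so we may fix a reference bandwidth and absorb any other choice into $K$. Assuming $f^{(m)}(0)\neq0$, take
$$h=\Big\{\frac{4^m\,m!^2\,\sigma^2(0)}{n\,g_X(0)\,f^{(m)}(0)^2}\Big\}^{1/(2m+1)}.$$
Suppose that $g_X$, $\sigma^2$ and $f^{(m)}$ are continuous near 0, the first two being positive there, and that $K$ is continuous with bounded support. As $n\to\infty$, the conditional mean squared error is then asymptotic to $\nu!^2\sigma^2(0)\{ng_X(0)h^{2\nu+1}\}^{-1}R_c(K)$, where
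$$R_c(K)=V_c+4^mB_c^2.\tag{2}$$
See Fan and Gijbels (1996), Section 3.2. For the local polynomial density estimator of Jones (1993), replace $\sigma^2(0)/g_X(0)$ by the value of the density at 0.

A bound on $|f^{(m)}|$ may be used in place of its value at 0. The corresponding maximal risk is
$$\bar R_c(K)=V_c+4^m\bar B_c^2,\qquad \bar B_c=\sup\Big\{\Big|\int k_cf-[f]_\nu\Big|:\ f\in C^m(\mathbb R),\ |f^{(m)}|\le m!\Big\}.$$
Clearly $R_c\le\bar R_c$. We prove the lower bound for $R_c$ and the upper bound for $\bar R_c$.

REMARK 1. We use these criteria on all of $\mathcal W_p$, but nothing depends on this enlargement. For fixed $p$, any $K\in\mathcal W_p$ is the limit in $L^1\{(1+t^{2m})dt\}$ of uniformly bounded, smooth, compactly supported members of $\mathcal W_p$. Since $S_c\ge S_0>0$, both risks then converge, uniformly in $c$.

**3. Optimal automatic weight function.** From now on $\nu$ is fixed and $p\to\infty$ through any sequence with $p-\nu$ odd. The notation $a_p\le e^{o(p)}$ means $\limsup p^{-1}\log a_p\le0$.

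3.1. *A lower bound.* Define
$$\tau_0=\frac2\pi\int_0^{\pi/2}\sqrt{\sec\theta}\,d\theta=\frac{2\,\Gamma(1/4)^2}{(2\pi)^{3/2}},\qquad 
\tau_c=\frac1\pi\int_0^{\pi/2}\sqrt{1+\frac{\sec\theta}{c}}\,d\theta\quad(0<c\le1).$$
Then $\tau_1=1$, and we set $\tau_c=1$ for $1<c\le\infty$. Put
$$\rho_0=\frac{(\tau_0m/2)^{4\nu+2}}{(2\nu+1)\,\nu!^4},\qquad 
\rho_c=\frac{(\tau_cm)^{2\nu+1}}{\pi(2\nu+1)\,\nu!^2}\quad(0<c\le\infty).\tag{3}$$

THEOREM 1. *Let $K_p\in\mathcal W_p$ satisfy $R_\infty(K_p)\le e^{o(p)}$. Then*
$$\liminf_{p\to\infty}R_c(K_p)/\rho_c\ge1\tag{4}$$
*for $c=0$ and $c=\infty$. If also $R_0(K_p)\le e^{o(p)}$, then* (4) *holds for every $c\in[0,\infty]$.*

The quantities $\rho_c$ grow only polynomially in $p$, so the hypotheses exclude only weights that are exponentially inefficient.

3.2. *A weight function that attains the bound.* Let $\gamma(t)=\operatorname{arccosh}\{\max(1,|t|)\}$ and
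$$W_p(t)=e^{-2(m+1)\gamma(t)}=\begin{cases}1,&|t|\le1,\\ \big(|t|+\sqrt{t^2-1}\,\big)^{-2p-4},&|t|>1.\end{cases}$$
Define $K_p^\dagger(t)=W_p(t/b_p)$ with $b_p=\exp(-p^{-1/2})$. This weight belongs to $\mathcal W_p$ and depends on neither $\nu$ nor $c$.

THEOREM 2. *For every fixed $\nu\ge0$ and $c\in[0,\infty]$, as $p\to\infty$ with $p-\nu$ odd,*
$$R_c(K_p^\dagger)/\rho_c\to1\qquad\text{and}\qquad\bar R_c(K_p^\dagger)/\rho_c\to1.$$

The idea behind $W_p$ is that its tail decays about as fast as the square of the Chebyshev polynomial of degree $m$ grows. The tail is light enough to leave the interior fit essentially unchanged. Once the data on one side are cut off, the fit starts to use the tail on the other side, and so widens its own window.

**4. Efficiency of automatic corrections.** At the endpoint we compare with the optimal fit of Cheng, Fan and Marron (1997), whose risk is
$$R^\triangle=\min_{b>0}R_0\big((1-|\cdot|/b)_+\big).$$
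For $K(t)=(1-|t|)_+$, the formulas following their (13) give, in our normalization,
$$V_0=\frac{2(p+\nu+2)(p+\nu+1)!^2}{(2\nu+1)(2p+3)\,\nu!^4(p-\nu)!^2},\qquad 
|B_0|=\frac{(p+\nu+2)!\,(p+1)!^2}{\nu!^2(2p+3)!\,(p-\nu+1)!}.$$
Thus $|B_0|^{1/m}\to1/4$. The minimizer of $b^{-2\nu-1}V_0+4^mb^{2(m-\nu)}B_0^2$ therefore tends to 2. At the minimizer, the second term is $O(1/m)$ times the first. Hence
$$R^\triangle\sim\frac{(m^2/2)^{2\nu+1}}{(2\nu+1)\,\nu!^4}=\Theta^{2\nu+1}\rho_0,\qquad \Theta=\frac2{\tau_0^2}=\frac{4\pi^3}{\Gamma(1/4)^4}=0.7177\ldots.\tag{5}$$
Define the endpoint and interior efficiencies by
$$\operatorname{eff}_0(K)=\frac{R^\triangle}{R_0(K)},\qquad \operatorname{eff}_\infty(K)=\frac{\inf_{K'\in\mathcal W_p}R_\infty(K')}{R_\infty(K)}.$$

COROLLARY 3. *Fix $\nu$ and let $p\to\infty$ with $p-\nu$ odd.*

(i) $\displaystyle\sup_{K\in\mathcal W_p}\min\{\operatorname{eff}_0(K),\operatorname{eff}_\infty(K)\}\to\Theta^{2\nu+1}$.

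(ii) *For each $\varepsilon>0$ there is an $\eta>0$ such that, for all large $p$, every $K\in\mathcal W_p$ with $\operatorname{eff}_0(K)\ge\Theta^{2\nu+1}+\varepsilon$ has $\operatorname{eff}_\infty(K)\le e^{-\eta p}$.*

(iii) $\operatorname{eff}_\infty(K_p^\dagger)\to1$ *and* $\operatorname{eff}_0(K_p^\dagger)\to\Theta^{2\nu+1}$.

In the limit, then, there is no gradual trade-off. Endpoint efficiency up to $\Theta^{2\nu+1}$ costs nothing in the interior, and anything more destroys the interior fit. The uniform, triangular, Epanechnikov and tricube weights fall well short of this threshold.

THEOREM 4. *Let $H\ge0$ be a fixed bounded, measurable, even function that vanishes outside $[-1,1]$ and is bounded away from zero on compact subsets of $(-1,1)$. If $K_p(t)=H(t/h_p)$ satisfies $R_\infty(K_p)\le e^{o(p)}$, then*
$$\limsup_{p\to\infty}\operatorname{eff}_0(K_p)\le2^{-2\nu-1}.$$

TABLE 1. *Limiting endpoint efficiency when the interior efficiency is at least $e^{-o(p)}$*

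| | $\nu=0$ | $\nu=1$ | $\nu=2$ |
|---|---|---|---|
| Best symmetric weight | 0.718 | 0.370 | 0.191 |
| Upper bound for the weights of Theorem 4 | 0.500 | 0.125 | 0.031 |

**5. Concluding remarks.** At high degree, the endpoint optimality of local polynomial fitting does not carry over to automatic fits with symmetric weights. Full efficiency in both places requires an explicit change near the boundary, such as widening the window.

Our results are limits in $p$, and $\Theta$ is not a bound for each degree. Take $p=1$ and $\nu=0$. The Epanechnikov weight on $[-1,1]$ has $(V_\infty,B_\infty)=(3/5,1/5)$ and $(V_0,B_0)\approx(4.498,-0.116)$. At its best interior bandwidth this gives $\operatorname{eff}_0\approx0.66$. The triangular weight has $(V_\infty,B_\infty)=(2/3,1/6)$ and $(V_0,B_0)=(24/5,-1/10)$. With 1.41 times that bandwidth, both of its efficiencies exceed 0.84.

We have not found the best compromise for fixed $p$. Nor have we treated asymmetric weights, or even $p-\nu$, for which $B_\infty$ vanishes.

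**6. Proofs.** Constants $C$ may depend on $\nu$, $c$ and the sequence of weights, but not on $p$. By (1), the functional $L_c\varphi=\int k_c\varphi-[\varphi]_\nu$ annihilates polynomials of degree at most $p$. We also use
$$\Lambda_c=(S_c^{-1})_{\nu\nu}=[P_c]_\nu=\int_{I_c}P_c^2K=\max\Big\{[q]_\nu^2:\ \deg q\le p,\ \int_{I_c}q^2K\le1\Big\}.\tag{6}$$
The last expression shows that $\Lambda_c$ is nonincreasing in $c$.

LEMMA 1. *Let $c\in\{0,\infty\}$ and $R_c(K_p)\le e^{o(p)}$. If $c=0$, put $d=1$ and $\iota=0$. If $c=\infty$, put $d=2$ and let $\iota\in\{0,1\}$ have the parity of $\nu$. Define $\ell$ and $N$ by $\nu=\iota+d\ell$ and $m=\iota+d(N+1)$. Then $P_c=aQ$ for a constant $a$, where*
$$Q(t)=t^\iota\prod_{j=1}^N\{1-(t/s_j)^d\},\qquad0<s_1<\dots<s_N.$$
*For large $p$ the following hold.*

(i) $e^{-o(p)}\le s_1\le1$ *and* $\int_0^{s_1}|k_c|\ge1/2$.

(ii) $\int_0^{s_1}t^j|k_cQ|\,dt\ge e^{-o(p)}$ *for each fixed $j\ge0$.*

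(iii) *The leading coefficient of $Q$ has modulus at least $2^pe^{-o(p)}$, and $|[Q]_j|\le e^{o(p)}$ for $j\le\nu$.*

(iv) $|a|\le\Lambda_c\le e^{o(p)}|a|$.

PROOF. Since $K$ is even, $P_\infty$ has the parity of $\nu$. So in both cases $P_c$ is a combination of the powers $t^{\iota+dj}$, $0\le j\le N$. Let $k$ be the restriction of $d\cdot k_c$ to $(0,\infty)$. Then
$$\int_0^\infty k\,t^{\iota+dj}\,dt=1_{\{j=\ell\}}\quad(0\le j\le N),\qquad\int_0^\infty k\,t^m\,dt=B_c.$$

Suppose that $P_c$ changes sign at only $r<N$ points of $(0,\infty)$. Some nontrivial combination of $r+1$ of the powers with $j\ne\ell$ vanishes at these points. By Descartes' rule, these zeros are simple and there are no other positive zeros. The product of this combination with $k$ then has one sign, is not almost everywhere zero, and has integral zero. This is impossible, and the factorization follows.

Let $E_j$ be the $j$th elementary symmetric function of $s_1^{-d},\dots,s_N^{-d}$, with $E_{-1}=0$. By (6), $\Lambda_c=(-1)^\ell aE_\ell$, so $(-1)^\ell a>0$.

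Put $\Pi(t)=\prod_{j\ge2}\{1-(t/s_j)^d\}$ and $M=\max(1,s_{\ell+1})$. The integral of $(-1)^\ell k\,t^\iota\Pi$ is the $\ell$th elementary symmetric function of $s_2^{-d},\dots,s_N^{-d}$, which is at least $M^{-d\ell}$. The integrand is nonpositive for $t>s_1$. Hence
$$\int_0^{s_1}|k|\,\Pi\ge M^{-\nu},\qquad\text{and}\qquad0\le\Pi\le1\ \text{ on }(0,s_1).\tag{7}$$
Let $\eta=M^{-2\nu}/(8\|k\|_2^2)$. By the Cauchy–Schwarz inequality, $s_1\ge8\eta$, and a set of length $2\eta$ contributes at most $M^{-\nu}/2$ to (7). On $(\eta,s_1-\eta)$ we have $t\ge\eta$ and $1-(t/s_1)^d\ge\eta/M$. Therefore
$$\int_0^{s_1}t^j|kQ|\,dt\ge\frac{\eta^{\,j+\iota+1}}{2M^{\nu+1}}.\tag{8}$$

The polynomial $t^dQ$ has degree $m$, and $(-1)^\ell kQ\ge0$. The moment conditions thus give
$$\int_0^\infty t^d|kQ|\,dt+E_{\ell-1}=|B_c|\prod_js_j^{-d}.$$
Now $|B_c|\le2^{-m}e^{o(p)}$ and $1/\eta\le M^{2\nu}e^{o(p)}$. With (8) we obtain
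$$\eta^{d\ell}s_{\ell+1}^{d(N-\ell)}\le\prod_js_j^d\le2^{-m}e^{o(p)}M^C.\tag{9}$$
If $s_{\ell+1}\ge1$, then (9) gives $M^{d(N-\ell)-C}\le2^{-m}e^{o(p)}$, which fails for large $p$. So $M=1$ and $\eta\ge e^{-o(p)}$.

Assertions (i), (ii) and the first half of (iii) now follow from (7), (8) and (9). The rest follows from $E_j\le(Ns_1^{-d})^j$ and $E_\ell\ge(s_1\cdots s_\ell)^{-d}\ge1$. □

The next lemma links the endpoint fit to the interior fit.

LEMMA 2. *If $R_0(K_p)$ and $R_\infty(K_p)$ are both at most $e^{o(p)}$, then $\Lambda_0\le e^{o(p)}\Lambda_\infty$.*

PROOF. Write $P_0=a_0Q_0$ and $P_\infty=a_\infty Q_\infty$ as in Lemma 1. Let $\varepsilon=\{32p^2(1+V_\infty)\}^{-1}$, so that $\varepsilon\ge e^{-o(p)}$. Let $A$ be the set of real points within $p\varepsilon$ of a zero of $Q_0$. It has measure at most $2p^2\varepsilon$, so $\int_A|k_\infty|\le1/4$. We first show that
$$|Q_0(x)|\ge e^{-o(p)}\qquad\text{uniformly for }x\in[0,1]\setminus A.\tag{10}$$

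Fix such an $x$ and put
$$\varphi(t)=\frac{t^{\nu+1}Q_0(t)}{\{(t-x)^2+\varepsilon^2\}^{\nu+1}}.$$
Then $[\varphi]_\nu=0$, the product $k_0\varphi$ has one sign, and the denominator is at most $2^{\nu+1}$ on $[0,1]$. By Lemma 1(i) and (ii), $|L_0\varphi|\ge e^{-o(p)}$.

For an upper bound, let $\mathcal C$ consist of the two circles of radius $\varepsilon/2$ about $x\pm i\varepsilon$. Outside these circles, $\varphi(t)$ differs from
$$\frac1{2\pi i}\oint_{\mathcal C}\frac{\varphi(z)}{t-z}\,dz$$
by a polynomial of degree at most $p$. For $z\in\mathcal C$ we have $|\operatorname{Im}z|\ge\varepsilon/2$, and hence
$$\big|L_0\{(\cdot-z)^{-1}\}\big|\le(2\pi V_0/\varepsilon)^{1/2}+(2/\varepsilon)^{\nu+1}.$$
Also $|Q_0(z)|\le(1+2/p)^p|Q_0(x)|$, because $x\notin A$. So $|\varphi(z)|\le C\varepsilon^{-2\nu-2}|Q_0(x)|$ on $\mathcal C$. It follows that $|L_0\varphi|\le e^{o(p)}|Q_0(x)|$, which proves (10).

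Let $s_1\le1$ be the first positive zero of $Q_\infty$. On $(0,s_1)$ we have $|k_\infty|\le|a_\infty|K$. By Lemma 1(i) and (10),
$$\frac14\le|a_\infty|\int_{(0,s_1)\setminus A}K\le e^{o(p)}\frac{|a_\infty|}{|a_0|}\int_0^1|k_0|\le e^{o(p)}\frac{|a_\infty|}{|a_0|}.$$
Lemma 1(iv) completes the proof. □

We now introduce a local scale $\delta$, a map $\zeta(\omega)$ and a function $\kappa_c$ on $(0,\infty)$:
$$\begin{array}{llll}
c=0:&\delta=m^{-2},&\zeta(\omega)=\omega^2,&\kappa_c(t)=\dfrac1{\pi t^{3/2}};\\[3mm]
0<c\le1:&\delta=m^{-1},&\zeta(\omega)=\omega+\dfrac{\omega^2}{4cm},&\kappa_c(t)=\dfrac{t+2c}{2\pi t^2\sqrt{c(t+c)}};\\[3mm]
1<c\le\infty:&\delta=m^{-1},&\zeta(\omega)=\omega,&\kappa_c(t)=\dfrac2{\pi t^2}.
\end{array}$$
Put $z(\omega)=\delta\zeta(\omega)$ and $\kappa_c(0)=\infty$. In the second case $z(\omega)+c=c\{1+\omega/(2cm)\}^2$. Thus for $c\le1$ the function $z$ maps the upper half-plane conformally onto $\mathbb C\setminus I_c$.

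In the three cases, $-\pi\kappa_c$ is the derivative of $2t^{-1/2}$, $t^{-1}(1+t/c)^{1/2}$ and $2/t$, respectively. Integration by parts and the substitution $t=\sec\theta$ give
$$\int_0^\infty\gamma\,\kappa_c=\tau_c.\tag{11}$$

LEMMA 3. *Let $Q_p$ be polynomials of degree $p-1$ such that $|Q_p|$ is even on $\mathbb R$ and the leading coefficient has modulus at least $2^pe^{-o(p)}$. Let $w_p\ge0$ be measurable functions on $(0,\infty)$ with $w_p(t_p)\to\kappa_c(t)$ whenever $t_p\to t\in[0,\infty)$. Then*
$$\liminf_{p\to\infty}\frac1p\int_0^\infty w_p\log^+|Q_p|\ge\tau_c.$$

PROOF. For an even function $u$, let $\mathcal A_r(u)=(2/\pi)\int_0^ru(t)(r^2-t^2)^{-1/2}dt$ be its mean under the arcsine law on $[-r,r]$. We use two classical facts. The mean of $\log|t-s|$ under this law is at least $\log(r/2)$ for every complex $s$, with equality for $s\in[-r,r]$. Also, $\gamma(t)-\log2$ is the mean of $\log|t-s|$ when $s$ has the arcsine law on $[-1,1]$. These facts give
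$$\mathcal A_r(\gamma)=\log^+r,\qquad\mathcal A_r(\log^+|Q_p|)\ge(p-1)\log r-o(p),\tag{12}$$
where the $o(p)$ term does not depend on $r$.

Next we write $\kappa_c$ as a mixture of arcsine densities. The function $u\mapsto\kappa_c(\sqrt u)$ is completely monotone, since it is a positive combination of products of negative powers of $u$ and of $\sqrt u+c$. It also vanishes at infinity. By Bernstein's theorem, $\kappa_c(t)=\int e^{-bt^2}\mu(db)$ for a positive measure $\mu$ on $(0,\infty)$. Moreover,
$$e^{-bt^2}=2\sqrt{b/\pi}\int_t^\infty\frac{re^{-br^2}}{\sqrt{r^2-t^2}}\,dr.$$
Hence there is a continuous $\lambda\ge0$ on $(0,\infty)$ with
$$\kappa_c(t)=\frac2\pi\int_t^\infty\frac{\lambda(r)}{\sqrt{r^2-t^2}}\,dr.$$

Define $\kappa^T$ by the same formula with $\lambda$ replaced by $\lambda1_{[1,T]}$. This function is continuous on $[0,\infty)$, vanishes beyond $T$, and is at most $\kappa_c$. Fix $0<\theta<1$. Since $\kappa_c>0$, the hypothesis on $w_p$ and compactness of $[0,T]$ imply that $w_p\ge\theta\kappa^T$ for all large $p$. By (12), the limit inferior in the lemma is at least $\theta\int_1^T\lambda(r)\log r\,dr$. As $\theta\to1$ and $T\to\infty$, this tends to
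$$\int_0^\infty\lambda(r)\mathcal A_r(\gamma)\,dr=\int_0^\infty\gamma\,\kappa_c=\tau_c.\qquad\square$$

The last lemma solves two limiting extremal problems. Let $v_c=\delta^{2\nu+1}\rho_c$, which does not depend on $p$. If $c=0$, put $J=[0,\infty)$, $\beta=1/2$ and $\zeta_\xi=-\xi^2$. If $c>0$, put $J=\mathbb R$, $\beta=1$ and $\zeta_\xi=i\xi$.

LEMMA 4. (a) *Suppose that a real $k\in L^2(J)$ satisfies*
$$\Big|\zeta_\xi^{-\nu-1}+\int_J\frac{k(t)}{t-\zeta_\xi}\,dt\Big|\le C\xi^Ce^{-\tau_c\xi}\qquad(\xi\ge2).\tag{13}$$
*Then $\|k\|_2^2\ge v_c$.*

(b) *Suppose that $\varphi$ is entire, $|\varphi(\zeta)|\le C\exp(\tau_c|\zeta|^\beta)$ and $\int_J|\varphi|^2\le1$. Then $|[\varphi]_\nu|^2\le v_c$.*

The proof is in the Appendix.

PROOF OF THEOREM 1. Fix $c$. If the limit inferior is infinite, there is nothing to prove. Otherwise, pass to a subsequence along which it is attained. Then $V_c\le C\delta^{-2\nu-1}$. If $c=0$, the condition $R_0\le e^{o(p)}$ holds automatically on this subsequence.

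*Step* 1: *a pointwise bound.* Write $P_\infty=aQ$ as in Lemma 1. By (6) and the Cauchy–Schwarz inequality,
$$\int|k_cQ|\le(\Lambda_c\Lambda_\infty)^{1/2}/|a|\le e^{o(p)}.\tag{14}$$
The last step uses Lemma 1(iv). For $c<\infty$ it also uses $\Lambda_c\le\Lambda_0$ and Lemma 2.

For $z\notin I_c$ define
$$\Phi(z)=z^{\nu+1}L_c\{(\cdot-z)^{-1}\}=1+z^{\nu+1}\int\frac{k_c(t)}{t-z}\,dt.$$
Since $L_c$ annihilates the polynomial $\{Q(t)-Q(z)\}/(t-z)$,
$$Q(z)\Phi(z)=\sum_{j=0}^\nu[Q]_jz^j+z^{\nu+1}\int\frac{k_c(t)Q(t)}{t-z}\,dt.$$
The first formula and the bound on $V_c$ give $|\Phi(\delta\zeta)|\le1+C|\zeta|^{\nu+1}|\operatorname{Im}\zeta|^{-1/2}$. The second formula, (14) and Lemma 1(iii) give
$$|Q(\delta\zeta)\Phi(\delta\zeta)|\le D_p(1+|\zeta|)^{\nu+1}/|\operatorname{Im}\zeta|,\qquad\text{with } D_p\le e^{o(p)}.$$
Put $Q_p=Q/D_p$. These polynomials satisfy the hypotheses of Lemma 3. Their zeros are real, so $|Q_p(z)|\ge|Q_p(\operatorname{Re}z)|$. Combining the two bounds,
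$$\log|\Phi(\delta\zeta)|\le-\log^+|Q_p(\delta\operatorname{Re}\zeta)|+C+(\nu+2)\log(1+|\zeta|)-\log|\operatorname{Im}\zeta|.\tag{15}$$

*Step* 2: *averaging.* On the half-plane $\operatorname{Im}\omega\ge1$, the point $z(\omega)$ stays at a positive distance from $I_c$. So $\Phi(z(\omega))$ is analytic there and has at most polynomial growth. Fix $y\ge1$ and let $X$ have the Cauchy density $y/\{\pi(y^2+x^2)\}$. The Poisson inequality for $\log|\Phi|$ gives
$$\log|\Phi(z(i+iy))|\le\mathbb E\log|\Phi(z(X+i))|.\tag{16}$$

Insert (15) with $\zeta=\zeta(X+i)$. We have $|\zeta|\le C(1+X^2)$. In the three cases, $\operatorname{Im}\zeta$ equals $2X$, $1+X/(2cm)$ and $1$. Accordingly, $\mathbb E\log|\operatorname{Im}\zeta|$ equals $\log(2y)$, $\log|1+iy/(2cm)|$ and $0$, all of which are nonnegative. The last three terms of (15) therefore contribute at most $C\log(2+y)$, with $C$ independent of $y$.

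For the first term, let $(y/m)w_p$ be the density on $(0,\infty)$ of $\operatorname{Re}z(X+i)$ when $c\le1$, and of its absolute value when $c>1$. In the three cases, a change of variables shows that $w_p(t)$ equals
$$\frac1{\pi\{t+(1+y^2)/m^2\}\sqrt{t+m^{-2}}},\qquad
\frac1{\pi b}\sum_\pm\frac1{4c^2(b\pm1)^2+y^2/m^2},\qquad
\frac2{\pi(t^2+y^2/m^2)},$$
where $b=\{1+t/c+(2cm)^{-2}\}^{1/2}$. Each converges to $\kappa_c$ in the sense required by Lemma 3. That lemma and (16) yield
$$\limsup_{p\to\infty}\log|\Phi(z(i+iy))|\le-\tau_cy+C\log(2+y).\tag{17}$$

*Step* 3: *passing to the limit.* The functions $\tilde k_p(t)=\delta^{\nu+1}k_c(\delta t)$ satisfy $\|\tilde k_p\|_2^2=\delta^{2\nu+1}V_c\le C$ and
$$\Phi(\delta\zeta)=1+\zeta^{\nu+1}\int_J\frac{\tilde k_p(t)}{t-\zeta}\,dt.$$
Along a further subsequence they converge weakly in $L^2(J)$ to some $k$. For $\xi=1+y$ we have $\zeta(i\xi)\to\zeta_\xi\notin J$, so (17) implies (13). Lemma 4(a) and weak lower semicontinuity of the norm give $\liminf\delta^{2\nu+1}V_c\ge v_c$. This proves (4). □

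PROOF OF THEOREM 2. We first work with $K=W_p$ and rescale at the end.

*Step* 1: *variance.* Since $K\le1$, we have $V_c\le\Lambda_c$. We claim that
$$\limsup_{p\to\infty}\Lambda_c/\rho_c\le1.\tag{18}$$
For $c>1$ we have $\Lambda_c\le\Lambda_1$ and $\rho_c=\rho_1$, so we may assume $c\le1$.

Let $q$ attain the maximum in (6), and put
$$U(\omega)=\frac{\operatorname{Im}\omega}\pi\int_{\mathbb R}\frac{\gamma(z(x))}{|x-\omega|^2}\,dx\ge0.$$
With $\tilde U$ a harmonic conjugate of $U$, the function
$$F(\omega)=q(z(\omega))\,z'(\omega)^{1/2}\exp\{-(m+1)(U+i\tilde U)(\omega)\}$$
is analytic in the upper half-plane and has at most polynomial growth. As $z$ covers $I_c$ twice, $\int_{\mathbb R}|F|^2=2\int_{I_c}q^2K=2$. Hence $F$ lies in the Hardy space $H^2$, and $|F(\omega)|^2\le(2\pi\operatorname{Im}\omega)^{-1}$; see Garnett (1981), Chapter II. Since $z$ is a real quadratic, $|\operatorname{Im}z(\omega)|\le|z'(\omega)|\operatorname{Im}\omega$. So $\varphi_p(\zeta)=\delta^{1/2}q(\delta\zeta)$ satisfies
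$$|\varphi_p(\zeta(\omega))|\le|\operatorname{Im}\zeta(\omega)|^{-1/2}e^{(m+1)U(\omega)}.\tag{19}$$

For real $x$ we have $z(x)\ge-1$. Thus $\gamma(z(x))$ vanishes unless $z(x)>1$, which forces $|x|\ge m/C$. The substitution $t=z(x)$ and (11) give
$$\frac1\pi\int_{\mathbb R}\frac{\gamma(z(x))}{x^2}\,dx=\frac1m\int_0^\infty\gamma\,\kappa_c=\frac{\tau_c}m.$$
Therefore $(m+1)U(\omega)=\tau_c\operatorname{Im}\omega+o(1)$, uniformly for bounded $\omega$.

For bounded $\zeta$ in the upper half-plane, the preimage $\omega$ is $\zeta^{1/2}$ if $c=0$ and $\zeta+o(1)$ if $c>0$. Since $q$ is real, (19) gives
$$|\varphi_p(\zeta)|\le|\operatorname{Im}\zeta|^{-1/2}\exp\{\tau_c|\zeta|^\beta+o(1)\}$$
uniformly on bounded sets. Averaging over discs of radius one removes the integrable singularity. Thus on any bounded set $|\varphi_p(\zeta)|\le C\exp(\tau_c|\zeta|^\beta)$ for all large $p$, with $C$ independent of the set.

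By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire $\varphi$ with the same bound. As $K=1$ on $[-1,1]$, Fatou's lemma gives $\int_J|\varphi|^2\le1$. Finally $[\varphi_p]_\nu^2=\delta^{2\nu+1}\Lambda_c$, so Lemma 4(b) proves (18).

*Step* 2: *bias.* Let $|f^{(m)}|\le m!$. Subtract from $f$ its interpolant of degree at most $p$ at the zeros of the Chebyshev polynomial $T_m$, and call the remainder $r$. Then $L_cf=L_cr$, and $|r|\le2^{1-m}|T_m|\le2^{1-m}e^{m\gamma}$ on $\mathbb R$. Hence
$$\Big|\int k_cr\Big|\le2^{1-m}\Lambda_0^{1/2}\Big(\int e^{-2\gamma}\Big)^{1/2}\le2^{-m}m^C.$$
The Taylor polynomial of $r$ at 0 of degree $p$ differs from $r$ by at most $|t|^m$. It is therefore bounded by $3\cdot2^{-m}$ on $[-1/2,1/2]$, and Markov's inequality gives $|[r]_\nu|\le3\cdot2^{-m}(2p^2)^\nu$. Thus $\bar B_c\le2^{-m}m^C$, uniformly in $c$.

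*Step* 3: *rescaling.* Since $c/b_p\ge c$,
$$V_c(K_p^\dagger)=b_p^{-2\nu-1}V_{c/b_p}(W_p)\le b_p^{-2\nu-1}\Lambda_c(W_p),$$
$$4^m\bar B_c(K_p^\dagger)^2=4^mb_p^{2(m-\nu)}\bar B_{c/b_p}(W_p)^2\le m^Ce^{-2(m-\nu)/\sqrt p}\to0.$$
As $b_p\to1$, we get $\limsup\bar R_c(K_p^\dagger)/\rho_c\le1$ for every $c$. In particular both hypotheses of Theorem 1 hold, and that theorem gives the matching lower bound. □

PROOF OF COROLLARY 3. Theorem 2, and Theorem 1 applied to near-minimizers, give $\inf_KR_\infty(K)\sim\rho_\infty$. Part (iii) then follows from Theorem 2 and (5).

If (ii) failed, there would be degrees $p_j\to\infty$ and weights with $\operatorname{eff}_0\ge\Theta^{2\nu+1}+\varepsilon$ and $\operatorname{eff}_\infty>e^{-p_j/j}$. These weights satisfy $R_\infty\le e^{o(p)}$. Theorem 1 and (5) then give $\limsup\operatorname{eff}_0\le\Theta^{2\nu+1}$, a contradiction.

Part (i) follows from (ii) and (iii). □

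PROOF OF THEOREM 4. Write $P_\infty=aQ$. By Lemma 1(i), $1/2\le\int_0^{s_1}|k_\infty|\le|a|\sup H$. With Lemma 1(iv), this gives
$$\int Q^2K_p=\Lambda_\infty/a^2\le e^{o(p)}.$$

Suppose that $\limsup h_p>r>1$. Along a subsequence, $K_p$ is then bounded below by a positive constant on $[-r,r]$. By the extremal property of Legendre polynomials, a monic polynomial of degree $p-1$ has squared $L^2[-r,r]$ norm at least $(r/2)^{2p}/C$. Lemma 1(iii) now gives $\int Q^2K_p\ge r^{2p}e^{-o(p)}$, a contradiction. Hence $\limsup h_p\le1$.

The kernel $k_0$ is supported on $[0,h_p]$. By (1) and the Cauchy–Schwarz inequality,
$$V_0\ge\max_{\deg q\le p}\frac{[q]_\nu^2}{\int_0^{h_p}q^2}=\frac{(p+\nu+1)!^2}{h_p^{2\nu+1}(2\nu+1)\,\nu!^4(p-\nu)!^2}.$$
The equality is the Legendre sum evaluated in (32) of Cheng, Fan and Marron (1997), with $j=\nu$. Comparison with (5) finishes the proof. □

## APPENDIX

**Proof of Lemma 4.** We use the following standard fact. Suppose that $\int_0^\infty e^{-u}|\psi(u)|\,du<\infty$ and
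$$\int_0^\infty e^{-\xi u}\psi(u)\,du=O(\xi^Ce^{-\tau\xi})\qquad(\xi\to+\infty).\tag{20}$$
Then $\psi=0$ almost everywhere on $(0,\tau)$.

To see this, take $0<\tau'<\tau$. The function $\int_0^{\tau'}e^{\xi(\tau'-u)}\psi(u)\,du$ is entire of exponential type. It is bounded on the closed left half-plane and, by (20), on the positive axis. The Phragmén–Lindelöf principle in the two remaining quadrants shows that it is bounded, and hence constant. It tends to zero as $\xi\to-\infty$, so it vanishes identically.

*The case $c>0$.* Let $\hat k(u)=\int k(t)e^{-iut}dt$ and $\chi(u)=(-iu)^\nu/\nu!$. Since $(t-i\xi)^{-1}=i\int_0^\infty e^{-\xi u-iut}du$, the expression inside the modulus in (13) equals
$$i\int_0^\infty e^{-\xi u}\{\hat k(u)-\chi(u)\}\,du.$$
Thus $\hat k=\chi$ on $(0,\tau_c)$. As $k$ is real, Plancherel's theorem gives
$$\|k\|_2^2\ge\frac1\pi\int_0^{\tau_c}|\chi|^2=v_c,$$
which is (a).

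In (b), the Paley–Wiener theorem gives $\varphi(\zeta)=(2\pi)^{-1}\int_{-\tau_c}^{\tau_c}\hat\varphi(u)e^{iu\zeta}du$. Hence $[\varphi]_\nu=(2\pi)^{-1}\int_{-\tau_c}^{\tau_c}\hat\varphi\,\bar\chi$, and the Cauchy–Schwarz inequality gives the result.

*The case $c=0$.* We use the Hankel transform $\hat k(u)=\int_0^\infty k(t)J_0(u\sqrt t)\,dt$, where $J_0$ is the Bessel function. It is an isometry from $L^2(dt)$ onto $L^2(u\,du/2)$. Put $\chi(u)=(-u^2/4)^\nu/\nu!^2$, the coefficient of $t^\nu$ in $J_0(u\sqrt t)$. Then
$$\frac12\int_0^{\tau_0}\chi(u)^2u\,du=v_0.\tag{21}$$

The transform of $(t+\xi^2)^{-1}$ is $2\mathcal K(u\xi)$, where $\mathcal K$ is the Macdonald function of order zero. It satisfies
$$\mathcal K(u\xi)=\int_u^\infty\frac{e^{-\xi s}}{\sqrt{s^2-u^2}}\,ds,\qquad\int_0^\infty u^{2\nu+1}\mathcal K(u\xi)\,du=4^\nu\nu!^2\xi^{-2\nu-2}.$$
So the expression inside the modulus in (13) equals
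$$\int_0^\infty(\hat k-\chi)(u)\,\mathcal K(u\xi)\,u\,du=\int_0^\infty e^{-\xi s}\Big\{\int_0^s\frac{(\hat k-\chi)(u)\,u}{\sqrt{s^2-u^2}}\,du\Big\}ds.$$
Fubini's theorem applies because the integral on the left converges absolutely. By the fact above, the inner integral vanishes for almost all $s<\tau_0$. Abel's integral equation has at most one integrable solution, so $\hat k=\chi$ on $(0,\tau_0)$. Now (21) gives (a).

For (b) we use the Paley–Wiener theorem for the Hankel transform [Griffith (1955)]. If $G$ is even and entire of exponential type at most $\tau$, with $\int_0^\infty|G(x)|^2x\,dx<\infty$, then its Hankel transform of order zero vanishes outside $[0,\tau]$. Applied to $G(x)=\varphi(x^2)$, this gives
$$\varphi(t)=\frac12\int_0^{\tau_0}\hat\varphi(u)J_0(u\sqrt t)\,u\,du,\qquad[\varphi]_\nu=\frac12\int_0^{\tau_0}\hat\varphi(u)\chi(u)\,u\,du.$$
The Cauchy–Schwarz inequality and (21) complete the proof. □
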